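# Sup-Norm Minimax Exponents for Testing the Mean Restriction in Two Stage Semi Parametric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krief (2009) estimates the quantile model $Y=g(X)+Z'\beta_0+\varepsilon$ after demeaning it. He assumes that $\mu(x)=E[\varepsilon|X=x]$ is constant and asks how this could be tested. We find, up to logarithmic factors, the smallest sup-norm violation that a test can detect. Let $X\in[0,1]^d$. Let $g$, $E[Z|X]$ and the density of $X$ be $s$-Hölder, and let $\mu$ be $t$-Hölder. Let the conditional error density have smoothness $r\ge2$ in its argument and be only measurable in the covariates. Under boundedness and nondegeneracy conditions the minimax rate is

$$\max\{n^{-1/(2+d/t)},\ n^{-\kappa/(2+d/s+d/t)}\}.$$

Here $\kappa=3$ if the error density at the quantile is known to be constant, and $\kappa=2$ without that restriction. The rate does not improve with $r$. The lower bound for $\kappa=3$ uses a prior that links many spatial scales, and it holds under a uniform design. The same construction shows that, for $s=2$ and $d\ge9$, no estimator of the intercept of the demeaned regression is uniformly root n consistent.

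JEL-codes: C12, C14, C21. **Key words:** Quantile Regression, Specification Test, Minimax Rate, Semi Parametric Model.

## 1 Introduction

Conditional means are additive and conditional quantiles are not. Robinson's (1988) way of removing an unknown function $g(X)$ therefore does not carry over directly to quantile regression. Krief (2009) recovers it by adding the restriction $E[\varepsilon|X]=E[\varepsilon]$, his Assumption 2b. The demeaned data then follow a linear quantile regression with intercept $-E[\varepsilon]$ and slope $\beta_0$. His conclusion lists the testing of this restriction as an open question.

Two features of that paper bear on the question. First, following Lee (2003), it calls the error homoscedastic when its conditional density takes a constant value at zero. The rest of the density may vary with the covariates. Second, it describes a trade-off under which two derivatives of the nuisance functions suffice in any dimension, provided the error density is smooth enough.

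We determine what each feature is worth for testing. In the Hölder model of Section 5, and up to logarithms, the smallest detectable sup-norm violation is

$$\rho_{n,\kappa}=\max\{n^{-1/(2+d/t)},\ n^{-\kappa/(2+d/s+d/t)}\},\tag{I}$$

with $\kappa=3$ under homoscedasticity and $\kappa=2$ without it. The first term is the usual rate for a $t$-smooth regression function. It prevails exactly when

$$d/s\le(\kappa-1)(2+d/t).$$

Thus a restriction on one value of the error density halves the smoothness required of the nuisance functions. Smoothness of that density beyond order two leaves the exponent unchanged.

The closest earlier work concerns a smooth contrast between rougher regression functions. Kennedy, Balakrishnan, Robins and Wasserman (2024), building on Robins et al. (2008, 2009), obtain the low-smoothness exponent $1/\{1+d/(2t)+d/(4\bar s)\}$ for a conditional treatment effect. There $\bar s$ is the average smoothness of two nuisance functions. Hou and Li (2026) prove the lower bound under a uniform design. Our exponent for $\kappa=2$ is theirs with $\bar s=s/2$, and the mechanism is the same.

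The main contribution is the case $\kappa=3$. Its elbow is that of the treatment effect problem with $\bar s=s$, but past the elbow its rate is strictly slower. For a scalar parameter and $s<d/4$ it equals $n^{-3s/(2s+d)}$. This is slower than the rate $n^{-4s/(4s+d)}$ for quadratic and cubic integrals of a density (Birgé and Massart 1995; Tchetgen et al. 2008). We know of no earlier minimax result for testing this mean restriction.

Section 2 defines the testing criterion. Sections 3 to 7 treat the homoscedastic model, and Section 8 removes homoscedasticity. Proofs are in the Appendix.

## 2 The Minimax Separation Rate

Write $\operatorname{osc}(\mu)=\sup\mu-\inf\mu$. This is twice the sup-norm distance from $\mu$ to the constants.

**Definition.** *For a class $\mathcal P$ of laws of $(Y,X,Z)$ and $u>0$, let*

$$\mathcal R_n(\mathcal P,u)=\inf\Big\{\sup_{P\in\mathcal P:\ \operatorname{osc}(\mu)=0}P[\text{reject}]+\sup_{P\in\mathcal P:\ \operatorname{osc}(\mu)\ge u}P[\text{accept}]\Big\},$$

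*where the infimum is over all tests based on $n$ iid observations.*

**Comments:** If $\mathcal R_n\to1$, no test does better in the worst case than one that ignores the data. If $\mathcal R_n\to0$, some test is uniformly consistent. We locate the transition within a power of $\log n$.

## 3 Motivation under Homoscedasticity

Krief suggests comparing the demeaned estimator with one that does not use Assumption 2b. A comparison of slopes can miss fixed violations. If $\varepsilon$ is independent of $Z$ given $X$, then $Z-E[Z|X]$ is uncorrelated with every bounded function of $\varepsilon-\mu(X)$. The population first order condition for the slope then holds at $\beta_0$ whatever $\mu$ is. We therefore estimate $\mu$ itself.

Let $U=Y-\hat g(X)-Z'\hat\beta=\varepsilon+D$ be a first stage residual, and put $\psi=q-1\{U<0\}$. Writing $f_{x,z}$ for the conditional error density, we have

$$E[\psi|X,Z]=f_{X,Z}(0)D-\tfrac12f'_{X,Z}(0)D^2+O(|D|^3).\tag{II}$$

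If $f_{x,z}(0)=f_0$, the first stage error cancels to first order in $U-\psi/f_0$:

$$E[U-\psi/f_0|X]=\mu(X)+\frac{1}{2f_0}E[f'_{X,Z}(0)D^2|X]+O(\|D\|_\infty^3).\tag{III}$$

The remaining bias has two smooth factors and one factor with no regularity in $x$. Triples of nearby observations can estimate it.

A lower bound must also rule out doing better with pairs. The density of $U$ at zero is approximately $f_0-f'_{X,Z}(0)D$. One observation is thus informative about the product $f'_{X,Z}(0)D$, and a second is informative about $D$. Our prior makes these pair correlations cancel between successive spatial scales. The only one left occurs at a distance too short for the sample to contain such a pair.

## 4 The Estimation Strategy

The first stage fits quantile regressions on small cubes. The second regresses $U-\psi/\hat f$ on polynomials over larger cubes and subtracts an estimate of the bias in (III). That estimate keeps products of two resolutions only along a hyperbolic cross, as in the higher order estimators of Robins et al. (2008). A median over independent batches turns variance bounds into a uniform bound. The test rejects when $\operatorname{osc}(\hat\mu)$ is large.

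We use the following notation.

1. $\mathcal C^a(B)$ is the Hölder ball of radius $B$. Derivatives up to order $\lceil a\rceil-1$ are bounded, and the highest ones are Hölder with exponent $a+1-\lceil a\rceil$.
2. Constants in $O(\cdot)$ and $\asymp$ depend only on the constants of the model.
3. $\tilde O(u)$ is a quantity bounded by $u(\log n)^C$. For a random quantity, the bound holds with probability $1-o(1)$, uniformly over the model.
4. $\hat E$ is an average over a subsample, called a fold, of size $m\asymp n/\log^2n$. Each new estimate uses a fresh fold, and $E$ treats earlier folds as fixed.

## 5 The Model

$$Y=g(X)+Z'\beta_0+\varepsilon,\qquad X\in[0,1]^d.$$

Fix $q\in(0,1)$, $s>0$, $t\in(0,\infty]$ and $r\in[2,\infty)$. Fix a constant $B$ that is sufficiently large given these values, $d$ and $\dim Z$.

**Assumption 1:** $P[\varepsilon<0|X,Z]=q$.

**Assumption 2:** $E[\varepsilon^2|X,Z]$, $\|Z\|$ and $\|\beta_0\|$ are at most $B$. The eigenvalues of $\operatorname{Var}(Z|X)$ are at least $1/B$.

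**Assumption 3:** $X$ has a density $\pi\ge1/B$. The functions $g$, $\pi$ and $\vartheta=E[Z|X=\cdot]$ lie in $\mathcal C^s(B)$, and $\mu\in\mathcal C^t(B)$. By convention, $t=\infty$ means that $\mu$ is affine and bounded by $B$, and then $1/t=0$.

**Assumption 4:** $f_{x,z}\in\mathcal C^r(B)$ and $f_{x,z}(0)\ge1/B$ for all $(x,z)$.

**Assumption 5:** $f_{x,z}(0)=f_0$ for an unknown constant $f_0$.

Let $\mathcal P_3$ be the class of laws satisfying Assumptions 1 to 5, and $\mathcal P_2$ the class satisfying Assumptions 1 to 4.

**Comments:** As in Krief's continuous case, $g$, $\pi$ and $\vartheta$ share one smoothness index. The error density is smooth in its argument, with no smoothness required in $(x,z)$. Assumption 5 is homoscedasticity in his sense. His Assumption 2b is our null hypothesis.

## 6 Results

**Proposition 1 (lower bound).** *We have*

$$\mathcal R_n\big(\mathcal P_3,\ \rho_{n,3}(\log n)^{-15}\big)\to1.$$

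*This remains true when $X$ is uniform, $Z$ is independent of $(X,Y)$, $Y$ is bounded, and $\beta_0$ and $f_0$ are known.*

**Comments:** The bound applies to every test. The error densities in the proof are infinitely differentiable, and each derivative is bounded uniformly in $n$.

**Proposition 2 (upper bound).** *There are an estimator $\hat\mu$ and a constant $C$ such that*

$$\sup_{P\in\mathcal P_3}P\big[\|\hat\mu-\mu\|_\infty>\rho_{n,3}(\log n)^C\big]\to0.$$

*Consequently $\mathcal R_n(\mathcal P_3,\ 5\rho_{n,3}(\log n)^C)\to0$.*

**Comments:** The test rejects when $\operatorname{osc}(\hat\mu)>2\rho_{n,3}(\log n)^C$. Its tuning uses $s$, $t$ and $B$.

**Corollary.** *Let $\mathcal P_3^0$ consist of the laws in $\mathcal P_3$ with constant $\mu$, and let $\rho_n=\max\{n^{-1/2},n^{-3s/(2s+d)}\}$. Some estimator of $E[\varepsilon]$ has error $\tilde O(\rho_n)$ over $\mathcal P_3^0$. Every sequence of estimators $\hat\mu_n$ satisfies*

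$$\liminf_n\ \sup_{P\in\mathcal P_3^0}P\big[|\hat\mu_n-E[\varepsilon]|\ge\rho_n(\log n)^{-15}\big]\ge\tfrac12.$$

**Comments:** Krief's Corollary gives a root n limit for $(-E[\varepsilon],\beta_0')'$ with twice differentiable nuisance functions in any dimension, provided $r>d+2$. It concerns a fixed law and assumes a stochastic equicontinuity condition. Our Corollary shows that the smoothness conditions alone cannot yield a uniform version. For $s=2$ and $d\ge9$, the best exponent for the intercept is $6/(d+4)<1/2$, whatever $r$ is. We make no claim here about the slope alone.

## 7 Bandwidth Selection

The bias correction uses a different bandwidth at each spatial resolution. We describe it for both values of $\kappa$, assuming $t\ge s$.

Put $k=\kappa-1$, $\rho=\rho_{n,\kappa}$ and $\delta=n^{-s/(2s+d)}$. Let $w_0$ and $\ell$ be the largest powers of $1/2$ not exceeding $\delta^{1/s}$ and $\rho^{1/t}$. Put $\sigma=(n\ell^d)^{-1/2}$ and $\eta=\delta^2+\sigma$. From (I),

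$$w_0\le\ell,\qquad \delta^\kappa\le\rho\le\delta,\qquad \sigma^2(1+n^{-k}\rho^{-d/s})=O(\rho^2).\tag{IV}$$

All polynomials in the estimator have degree at most $\lceil t\rceil$, or $\lceil s\rceil$ if $t=\infty$. Let $\Pi_j$ be the $L^2(dx)$ projection onto piecewise polynomials on the dyadic cubes of side $2^{-j}w_0$. Put $\Lambda_0=\Pi_0$ and $\Lambda_j=\Pi_j-\Pi_{j-1}$, and use the same symbols for their kernels.

Let $J\ge0$ be the least integer with $\delta^k2^{-Js}\le\rho$. Define

$$h_j=2^{(j-J)s},\qquad K_{1,h}(u)=\frac{1\{|u|\le h\}}{2h},\qquad K_{2,h}(u)=\frac{\operatorname{sign}(u)1\{|u|\le h\}}{h^2}.$$

Given a response $N$, let $\hat M_j(x)=\hat E[\Lambda_j(x,X)N/\hat\pi(X)]$. Compute copies $(\hat M_j^{(1)})_j,\dots,(\hat M_j^{(k)})_j$ on $k$ folds. On one more fold, compute

$$\hat C_k(\omega)=\sum_{j=0}^J\ \sum_{j_1+\dots+j_k=j}\hat E\Big[\omega(X,Z)K_{k,h_j}(U)\prod_{a=1}^k\hat M^{(a)}_{j_a}(X)\Big].$$

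**Proposition 3.** *Let Assumptions 1 to 4 hold with $t\ge s$, and let $I$ be a dyadic cube of side $\ell$. Let $U=\varepsilon+D(X,Z)$. Suppose that the fixed functions $\hat\pi,D,\omega,N,M$ satisfy $|\omega|=O(\ell^{-d})1_I(X)$ and, for $X\in I$:*

*(i) $\hat\pi\ge1/B$, and $\hat\pi-\pi$, $D$ and $M$ are uniformly $\tilde O(\delta)$;*

*(ii) $E[N^2|X]=O(1)$ and $E[N|X]=M(X)+\tilde O(\eta)$ uniformly;*

*(iii) $M$ is a function of bounded $\mathcal C^s$ norm plus a function in the range of $\Pi_0$.*

*Then $\hat C_k(\omega)$ estimates $E[\omega f^{(k-1)}_{X,Z}(0)M^k]$ with root mean squared error $\tilde O(\rho)$.*

**Comments:** Fine components of $M$ are small and noisy. They can tolerate more smoothing of the error density, so $h_j$ increases with $j$. No kernel of high order is needed.

## 8 Generalization and Discussion

Without Assumption 5, the linear term of (II) has a rough coefficient and must itself be estimated.

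**Proposition 4.** *Propositions 1 and 2 hold with $\mathcal P_2$ and $\rho_{n,2}$ in place of $\mathcal P_3$ and $\rho_{n,3}$, omitting the reference to $f_0$.*

**Comments:** The table gives the minimax exponent for $s=2$ and affine alternatives.

| $d$ | 4 | 8 | 12 | 20 |
|---|---|---|---|---|
| with Assumption 5 | 1/2 | 1/2 | 3/8 | 1/4 |
| without Assumption 5 | 1/2 | 1/3 | 1/4 | 1/6 |

## 9 Conclusion

In the Hölder model of Section 5, formula (I) describes how well the restriction behind demeaned quantile regression can be tested in sup-norm. Homoscedasticity at the quantile changes the problem from second order to third order. Further smoothness of the error density does not change the exponent. The exact logarithmic factors, separation in integrated norms, and adaptation to $s$ and $t$ are not settled here.

## 10 Appendix

Symbols introduced inside a proof are local to it. The three lemmas are at the end.

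### Proposition 1

Write $\rho=\rho_{n,3}$, $\ell=\rho^{1/t}$ and $\lambda=(\log n)^{-2}$. If $t<\infty$, let $W(x)=W_0(x/\ell)$, where $W_0\ge0$ is smooth, compactly supported in $(0,1)^d$, and has maximum 1. If $t=\infty$, let $W(x)=x_1$.

We build two priors on $\mathcal P_3$. Under one $\mu=0$, and under the other $\mu=c_nW$, with $c_n\ge2\rho(\log n)^{-15}$ for large $n$. It suffices to show that the two resulting laws of the sample have total variation distance $o(1)$.

**Step 1: a submodel.** Let $X$ be uniform and $\beta_0=0$. Let $Z$ be a vector of independent random signs, independent of $(X,Y)$. We may then ignore $Z$.

Choose a smooth, compactly supported density $p_0$ with mean zero and $q$-quantile zero, equal to a constant $f_0>0$ on $[-2,2]$. A low plateau with one bump on each side will do.

Choose $\chi_0,\dots,\chi_3$ as the derivatives of smooth functions that are supported in $(-2,2)$ and equal $1,\ y,\ y^2,\ -f_0$ respectively on $[-1,1]$. By adjusting those functions on $(1,2)$, arrange that $\int y\chi_i=1\{i=3\}$ and $\int y^2\chi_i=0$.

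Put $\chi(g)=\chi_2-2g\chi_1+g^2\chi_0$. For functions $g,a,\mu$ of $x$, give $Y$ the conditional density

$$p^*=p_0+(g+\mu)\chi_3+f_0\mu\chi_0+a\chi(g).$$

Its mean is $g+\mu$, and on $[-1,1]$ its distribution function is

$$q+f_0(y-g)+a(y-g)^2.$$

So its quantile is $g$, its density there is $f_0$, and $E[\varepsilon|X]=\mu$. The law lies in $\mathcal P_3$ once $\|g\|_{\mathcal C^s}$, $\|\mu\|_{\mathcal C^t}$ and $\|a\|_\infty$ are small.

Suppose first that $\rho=n^{-1/(2+d/t)}$. Take $g=a=0$ and $c_n=\lambda\rho$. The chi-square divergence for one observation is $O(\lambda^2\rho^2\ell^d)=o(1/n)$, which proves the claim.

From now on the second term in (I) is strictly larger. Then $t>s$ and $n\rho^2\to\infty$. Choose $w=2^{-H}$ with $w^{2s}\asymp\rho$, so that $H=O(\log n)$. We have

$$n^3\rho^2\ell^dw^{2d}\asymp1,\qquad nw^d=O(1),\qquad w^2=O(\ell).\tag{1}$$

The second relation follows from the first and from $n\rho^2\ell^d\ge1$.

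**Step 2: a convenient family of mixtures.** Consider the densities

$$p(y;G,a,b)=p_0+G\chi_3+b\chi_0+a\chi(G).\tag{2}$$

They need not be homoscedastic. We show that, for $b=f_0\mu$, a sample from (2) is close in law to a mixture of samples from $\mathcal P_3$.

A *partition of width $v$* is a family of smooth functions $S_k$ with $\sum_kS_k^2=1$. Each is supported in a cube of side $v$, the cubes have bounded overlap, and derivatives of order $j$ are $O(v^{-j})$. Aronow and Lopatto (2026) use such weights to keep a variance constant.

Take a partition of width $w^2$ and let $\zeta=\sum_k\pm S_k$, with independent signs. At every $x$ we have $E\zeta=E\zeta^3=0$ and $E\zeta^2=1$. Hence

$$E[(1-\zeta)(1+\zeta)^j]=1,\ 0,\ 0\qquad\text{for }j=0,1,2.$$

In $p^*$, set $g=G-\mu(1+\zeta)$ and replace $a$ by $a(1-\zeta)$. Since $\chi(\cdot)$ is quadratic, the average of $p^*$ over $\zeta$ is exactly $p(y;G,a,f_0\mu)$.

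Below, $a$ and $\mu$ vanish outside the support of $W$. By (1), the probability that two design points in this support are within sup-distance $w^2$ is

$$O(n^2\ell^dw^{2d})=O(1/(n\rho^2))=o(1).$$

Outside that event the relevant values of $\zeta$ are independent, so averaging commutes with the product over observations. Moreover, if $\mu=c_nW$ with $c_n=o(\rho)$, then $\|\mu(1+\zeta)\|_{\mathcal C^s}=O(c_nw^{-2s})=o(1)$.

It therefore suffices to compare mixtures of samples from (2), with $b=0$ on one side and $b=f_0c_nW$ on the other.

**Step 3: a path of priors.** Now let $(S_k)$ be a partition of width $w$, and put $c(x,y)=\sum_kS_k(x)S_k(y)$. Take the families $F$ and the functions $A_\nu,\Phi_F,\Psi_\nu,T,e$ of Lemma 1. Let $[\,\cdot\,]$ be a smooth function with bounded derivatives such that $|[u]|\le1/2$, and $[u]=u$ for $|u|\le1/4$.

For $\tau\in[-1/2,1/2]$, draw the following centered normal variables.

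- The pairs $(u_F,v_F)$ are independent, with variances $\lambda^2$ and correlation $\tau$.
- Given these, the pairs $(\alpha_\nu,\xi_\nu)$ are independent, with variances $\lambda^2$ and correlation $[v_F]$ for $\nu\in F$.
- Independently of all the above, the $\gamma_{kk'}$ are independent with variance $(1-4\tau^2)\lambda^2$.

Put $\Delta=\lambda^7w^{2s}$ and

$$G=\lambda\sum_F\Big(\overline w_F^{\,s}[u_F]\Phi_F+\underline w_F^{\,s}\sum_{\nu\in F}[\xi_\nu]\Psi_\nu\Big),\qquad a=\lambda W\sum_\nu[\alpha_\nu]A_\nu,$$

$$b=\Delta W\Big(1-2\tau+\lambda^{-1}\sum_{k,k'}[\gamma_{kk'}]S_kS_{k'}\Big).$$

By Lemma 1, $\|G\|_{\mathcal C^s}+\|a\|_\infty=O(\lambda H)=o(1)$ for every draw. Also $\|b\|_\infty=o(1)$, so (2) is always a density.

At $\tau=1/2$ we have $b=0$, and at $\tau=-1/2$ we have $b=2\Delta W$. Thus $c_n=2\Delta/f_0\asymp\rho(\log n)^{-14}$. Step 2 is needed only at these two endpoints.

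Let $L=\prod_ip(Y_i;G_i,a_i,b_i)$, where a subscript $i$ denotes evaluation at $X_i$. In the rest of the proof $E$ averages over the normal variables only. The sign $\simeq$ means equality up to a function of the data whose $L^1$ norm is $o(1)$, uniformly in $\tau$. We must show that

$$\frac{d}{d\tau}EL\simeq0.\tag{3}$$

Two kinds of terms can be discarded.

*Truncation errors.* There are $n^{O(1)}$ normal variables. The probability that any exceeds $1/4$ in absolute value is at most $n^{O(1)}e^{-1/(32\lambda^2)}$. Every integrand below has $L^1$ norm at most $n^{O(1)}$ times one plus the largest absolute value of these variables. We may therefore replace explicit factors $[u]$ and $[u]'$ by $u$ and $1$, while keeping the truncated fields inside $L$.

*Small terms.* Call a $k$-point term, in the sense of Lemma 2, *small* if its kernel is $O(\Delta H)$ and its support has volume

$$O(H\ell^dw^{2d})\ \text{ for }k=2,3,\qquad O(H\ell^dw^{3d})\ \text{ for }k=4.$$

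By Lemma 2 and (1), a small term has $L^1$ norm $O(\lambda^7H^{3/2})=o(1)$ for every draw.

**Step 4: differentiating along the path.** For a centered normal pair, the derivative of $ER$ in the covariance is $E\partial_1\partial_2R$ (Price 1958). If $R$ is a smooth function of $(u,\alpha,\xi,\gamma)$, it follows that

$$\partial_{v_F}E[R|u,v]=\lambda^2[v_F]'\sum_{\nu\in F}E[\partial_{\alpha_\nu}\partial_{\xi_\nu}R\,|\,u,v].\tag{4}$$

Applying the same identity to $(u_F,v_F)$, the correlation $\tau$ contributes $\lambda^4\sum_F\sum_{\nu\in F}E\,\partial_{u_F}\partial_{\alpha_\nu}\partial_{\xi_\nu}L$ to the derivative, up to truncation errors. Add the contributions of the mean of $b$ and of the variance of $\gamma$. The chain rule gives

$$\frac{d}{d\tau}EL\simeq E\Big[\Delta\sum_{i,j,l}W_iT(X_i,X_j,X_l)\partial_{a_i}\partial_{G_j}\partial_{G_l}L-2\Delta\sum_iW_i\partial_{b_i}L\Big]-\Theta,\tag{5}$$

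where $c_{ij}=c(X_i,X_j)$ and

$$\Theta=4\tau\Delta^2\sum_{i\ne j}W_iW_jc_{ij}^2\,E\,\partial_{b_i}\partial_{b_j}L.$$

There are no terms with $i=j$ in $\Theta$, because $p$ is affine in $b$. From (2),

$$\partial_a\partial_G^2p=2\partial_bp,\qquad \partial_G^2p=2a\,\partial_bp.\tag{6}$$

Split the first sum in (5) according to which indices coincide.

- If $i=j=l$, then $T=1$. By (6), these terms cancel the second sum in (5).
- If the indices are distinct, the term is small. Indeed, at some level, one of $X_j,X_l$ is within $O(\overline w_F)$ of $X_i$ and the other is within $O(\underline w_F)$, and $\overline w_F\underline w_F=w^2$.
- If exactly one of $j,l$ equals $i$, then $T=e$. This forces two points within $O(w^2)$, so the term is small.
- If $j=l\ne i$, then $T=2e-c$. The part containing $e$ is small.

Put $R_{ij}=\partial_{a_i}\partial_{b_j}L$. Using (6) again, we are left with

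$$\frac{d}{d\tau}EL\simeq-2\Delta\sum_{i\ne j}W_ic_{ij}E[a_jR_{ij}]-\Theta.\tag{7}$$

**Step 5: the last cancellation.** Gaussian integration by parts and (4) give

$$E[\alpha_\nu R]=\lambda^2E\big[\partial_{\alpha_\nu}R+[v_F]\partial_{\xi_\nu}R\big]\qquad(\nu\in F),\tag{8}$$

$$E[v_FR]=\lambda^2E\Big[\tau\partial_{u_F}R+\lambda^2[v_F]'\sum_{\nu'\in F}\partial_{\alpha_{\nu'}}\partial_{\xi_{\nu'}}R\Big].\tag{9}$$

Note that $R_{ij}$ does not depend on $a_i$, $a_j$ or $G_j$.

Expand $a_j$ in (7) and apply (8). A derivative that falls on a third observation produces a small term, since all three points are then within $O(w)$ of each other. The only other possibility is that $\partial_{\xi_\nu}$ falls on observation $i$. So in (7) we may replace $E[a_jR_{ij}]$ by

$$\lambda^4W_j\sum_F\sum_{\nu\in F}\underline w_F^{\,s}A_\nu(X_j)\Psi_\nu(X_i)\,E[v_F\,\partial_{G_i}R_{ij}].\tag{10}$$

Each summand forces $|X_i-X_j|=O(\underline w_F)$. Now apply (9).

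- Suppose $\partial_{u_F}$ falls on a third observation. That point lies in $Q_F$, so the support has volume $O(\ell^d\underline w_F^d\overline w_F^d)=O(\ell^dw^{2d})$ at each level.
- The derivative $\partial_{\alpha_{\nu'}}$ must fall on a third observation $l$, with $X_l\in Q_{\nu'}\subset Q_F$. If $\partial_{\xi_{\nu'}}$ falls on $i$ or $l$, the same volume bound holds. If it falls on a fourth observation, that point lies in $Q_{\nu'}$, which contributes a further factor $O(w^d)$.

By bounded overlap, all these kernels are $O(\Delta H)$ after summation over $F$, $\nu$ and $\nu'$. The corresponding terms are therefore small.

What remains is $\partial_{u_F}$ falling on observation $i$. By (6), its contribution to (10) is

$$2\tau\Delta W_j\,T(X_j,X_i,X_i)\,E\,\partial_{b_i}\partial_{b_j}L.$$

Here $T(X_j,X_i,X_i)=2e(X_j,X_i)-c_{ij}$, and the part containing $e$ again gives a small term in (7). The part containing $-c_{ij}$ turns the first term of (7) into $\Theta$. This proves (3), and integration over $\tau$ completes the proof. ∎

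### Proposition 2

If $t<s$, replace $s$ by $t$. Up to a change of $B$ this enlarges the model, and it leaves (I) unchanged. So assume $t\ge s$, and use the notation of Section 7 with $\kappa=3$.

Split the sample into $\lceil\log^2n\rceil$ batches, each with a fixed number of folds. It suffices to construct from one batch, for each dyadic cube $I$ of side $\ell$, an estimator with uniform error at most $\rho(\log n)^C$ on $I$ with probability at least $3/4$. By Hoeffding's inequality, the pointwise median over batches then fails on $I$ with probability at most $e^{-(\log n)^2/8}$, and there are $O(n)$ cubes. Estimates are set to zero when a required inverse does not exist.

Fix $I$. Let $\mathbf p(x)$ be the vector of monomials in coordinates that rescale $I$ to the unit cube. Put $\omega=\ell^{-d}1_I\mathbf p$ and $\Gamma=E[\omega\mathbf p']$. The eigenvalues of $\Gamma$ are bounded above and away from zero, and $\hat\Gamma=\hat E[\omega\mathbf p']=\Gamma+\tilde O(\sigma)$.

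On $I$ we have $\mu=\mathbf p'\theta+O(\rho)$ for some bounded $\theta$. It is therefore enough to estimate $E[\omega\mu]$ within $\tilde O(\rho)$ and multiply by $\mathbf p'\hat\Gamma^{-1}$.

Start with the estimates of Lemma 3, and recompute $U$, $D$ and $\psi$ after each update below. Sampling errors are bounded by Chebyshev's inequality.

**Step 1.** Let $\hat f=\hat E K_{1,\delta}(U)$. Then $\hat f=f_0+\tilde O(e_n)$, where $e_n=\delta+(n\delta)^{-1/2}$. This tends to zero polynomially. Also $e_n\delta\le\eta$, and (IV) gives $\delta\eta+e_n\eta=O(\rho)$.

**Step 2.** Let $\hat V=Z-\hat\vartheta(X)$ and $\Sigma=E\operatorname{Var}(Z|X)$. By (II),

$$E[\hat V\psi]=f_0\Sigma(\beta_0-\hat\beta)+\tilde O(\delta^2).$$

Also $\hat E[\hat V\hat V']=\Sigma+\tilde O(\delta)$. Add $(\hat f\,\hat E[\hat V\hat V'])^{-1}\hat E[\hat V\psi]$ to $\hat\beta$. The updated slope has error $\tilde O(\eta)$.

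**Step 3.** By (II), $\hat E[\omega\psi]/\hat f=E[\omega D]+\tilde O(\eta)$. On $I$, add $\mathbf p'\hat\Gamma^{-1}\hat E[\omega\psi]/\hat f$ to $\hat g$. After this update $D$ is still uniformly $\tilde O(\delta)$, and

$$E[\omega D]=\tilde O(\eta),\qquad E[\omega\psi]=\tilde O(\eta).$$

**Step 4.** Proposition 3 applies with $N=\psi/\hat f$ and $M=g-\hat g$. By Step 2, $D^2=M^2+\tilde O(\delta\eta)$. Hence (III) gives

$$E[\omega\mu]=E[\omega U]-f_0^{-1}\Big(E[\omega\psi]+\tfrac12E[\omega f'_{X,Z}(0)M^2]\Big)+\tilde O(\rho).$$

The expression in parentheses is $\tilde O(\eta)$, so replacing $f_0$ by $\hat f$ costs $\tilde O(e_n\eta)=\tilde O(\rho)$. Therefore

$$\hat E[\omega(U-\psi/\hat f)]-\hat C_2(\omega)/(2\hat f)=E[\omega\mu]+\tilde O(\rho).$$

This proves the estimation bound. The testing bound follows from $|\operatorname{osc}(\hat\mu)-\operatorname{osc}(\mu)|\le2\|\hat\mu-\mu\|_\infty$. ∎

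### Corollary

For the upper bound, take $t=\infty$ in Proposition 2 and evaluate $\hat\mu$ at any point.

For the lower bound, run the proof of Proposition 1 with $t=\infty$ and $W\equiv1$. Both priors are then supported on $\mathcal P_3^0$, with $E[\varepsilon]=0$ and $E[\varepsilon]=c_n$ respectively. An estimate cannot be at distance less than $c_n/2$ from both values, so the total variation bound gives the claim. ∎

### Proposition 3

The projections act cube by cube and are uniformly bounded in sup-norm. By (i) to (iii) and $(nw_0^d)^{-1}\asymp\delta^2$, uniformly on $I$,

$$\Lambda_jM=\tilde O(\delta2^{-js}),\qquad E\hat M_j=\Lambda_jM+\tilde O(\eta),\qquad E\hat M_j^2=\tilde O(\delta^22^{jd}).$$

Both $f_{x,z}$ and $f'_{x,z}$ are bounded and Lipschitz. Hence, for $h\le1$,

$$E[K_{k,h}(U)|X,Z]=f^{(k-1)}_{X,Z}(0)+\tilde O(h+\delta),\qquad E[K_{k,h}(U)^2|X,Z]=O(h^{1-2k}).$$

*Bias.* Expand $M^k=(\sum_j\Lambda_jM)^k$. The products of total index above $J$ sum to $\tilde O(\delta^k2^{-Js})=\tilde O(\rho)$. There are $O(\log^2n)$ retained products. By (IV), one of total index $j$ is estimated with bias

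$$\tilde O\big(\delta^{k-1}\eta+(h_j+\delta)\delta^k2^{-js}\big)=\tilde O(\rho).$$

*Variance.* The definition of $J$, the identity $\delta^{2+d/s}=1/n$ and (IV) give

$$h_0^{-1}=O(\delta^{-1}),\qquad \sigma^2(1+\delta^{2k}2^{Jd})=O(\rho^2).\tag{11}$$

Consider one summand, and condition on the $k$ auxiliary folds. Its expected conditional variance is $\tilde O(\sigma^2h_j^{1-2k}\delta^{2k}2^{jd})$. This bound is geometric in $j$, so it is largest at $j=0$ or $j=J$. By (11), both values are $\tilde O(\rho^2)$.

The conditional mean has the form $\int v\prod_a\hat M^{(a)}_{j_a}\,dx$, where $v$ is fixed and $|v|=O(\ell^{-d})1_I$. Since $\Lambda_j$ is an orthogonal projection, every fixed function $u$ supported in $I$ satisfies

$$\operatorname{Var}\int u\hat M_j\,dx=O(\|u\|_2^2/m).$$

For $k=1$ the conditional mean thus has variance $\tilde O(\sigma^2)$.

For $k=2$, suppose that $j_2\le j_1$, so that $j_2\le J/2$. Apply the last bound first with $u=v\hat M^{(2)}_{j_2}$, conditionally on the second fold, and then with $u=vE\hat M^{(1)}_{j_1}$. The variance is $\tilde O(\sigma^2(1+\delta^22^{Jd/2}))$, which is $\tilde O(\rho^2)$ by (11). ∎

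### Proposition 4

Write $\rho=\rho_{n,2}$.

**Lower bound.** Define $\ell,W,\lambda$ and the functions $\chi_i$ as in Proposition 1. Step 1 of that proof covers the case $\rho=n^{-1/(2+d/t)}$. Otherwise $t>s$, and we choose a dyadic $w$ with $w^s\asymp\rho$. Then $n^2\rho^2\ell^dw^d\asymp1$.

Use the density

$$p=p_0+G\chi_3+a\chi_1+\{(f_0+a)\mu-aG\}\chi_0.$$

Its mean is $G$, and on $[-1,1]$ its distribution function is $q+(f_0+a)(y-G+\mu)$. Hence $g=G-\mu$ and $E[\varepsilon|X]=\mu$.

For the dyadic cubes $Q$ of side $w$, draw independent centered normal pairs $(\alpha_Q,\xi_Q)$ with variances $\lambda^2$ and correlation $\tau\in[0,1/2]$. With the bumps $\varphi_Q$ from the proof of Lemma 1 and $\Delta=\lambda^4w^s$, put

$$G=\lambda w^s\sum_Q[\xi_Q]\varphi_Q,\qquad a=\lambda W\sum_Q[\alpha_Q]1_Q,\qquad \mu=\tau\Delta W/f_0.$$

These laws lie in $\mathcal P_2$ for large $n$. Let $Q_i$ be the cube containing $X_i$, and let $L_{-i}$ be the likelihood without observation $i$. Price's identity gives

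$$\frac{d}{d\tau}EL\simeq\Delta E\Big[\sum_{i,j}W_i\varphi_{Q_i}(X_j)\partial_{a_i}\partial_{G_j}L+\sum_iW_i(1+a_i/f_0)\chi_0(Y_i)L_{-i}\Big].$$

Since $\partial_a\partial_Gp=-\chi_0$, the terms with $i=j$ cancel the part of the second sum that does not contain $a_i$. For the other part, integration by parts replaces $E[a_iL_{-i}]$ by

$$\lambda^3W_i\,E[(\partial_{\alpha_{Q_i}}+\tau\partial_{\xi_{Q_i}})L_{-i}].$$

Everything left is a 2-point term, with kernel $O(\Delta)$ on a set of volume $O(\ell^dw^d)$. By Lemma 2 its norm is $O(\lambda^4)=o(1)$. The endpoints have $\mu=0$ and $\operatorname{osc}(\mu)\asymp\lambda^4\rho$, which proves the lower bound.

**Upper bound.** Make the same reductions as in Proposition 2, now with $\kappa=2$, so that $\delta^2\le\rho$. Use the estimates of Lemma 3 without updating them.

Let $\tilde\mu=\mathbf p'\hat\Gamma^{-1}\hat E[\omega U]$. On $I$ we have $\mu-\tilde\mu=\mathbf p'\theta_1+O(\rho)$ with $\theta_1=\tilde O(\delta)$. Put $\theta_2=\beta_0-\hat\beta$, $N=U-\tilde\mu(X)$ and

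$$M=E[N|X]=\mu-\tilde\mu+g-\hat g+\vartheta'\theta_2.$$

These satisfy the conditions of Proposition 3. With $R=(-\mathbf p',\hat V')'$ and $\theta=(\theta_1',\theta_2')'$, we have $D=M+R'\theta+\tilde O(\rho)$.

Let $\tilde\omega=\ell^{-d}1_IR$. By (II),

$$E[\tilde\omega\psi]-E[\tilde\omega f_{X,Z}(0)M]=\Omega\theta+\tilde O(\rho),\qquad \Omega=E[f_{X,Z}(0)\tilde\omega R'].$$

The eigenvalues of $\Omega$ are bounded away from zero by Assumptions 2 to 4. The estimate $\hat\Omega=\hat E[K_{1,\delta}(U)\tilde\omega R']$ has error $\tilde O(\delta+\sigma\delta^{-1/2})=o(1)$. Thus

$$\hat\theta=\hat\Omega^{-1}\{\hat E[\tilde\omega\psi]-\hat C_1(\tilde\omega)\}$$

has error $\tilde O(\rho+\delta^2+\sigma\delta^{1/2})=\tilde O(\rho)$. The required estimator on $I$ is $\tilde\mu+\mathbf p'\hat\theta_1$. ∎

### Lemmas

**Lemma 1.** *Let $w=2^{-H}$ with $H\ge1$, and let $c(x,y)=\sum_kS_k(x)S_k(y)$ for a partition of width $w$. There is a finite set of indices $\nu$, divided into families $F$, with the following properties. Each family has a level $i\in\{0,\dots,H\}$ and two scales, $\overline w_F=2^{-i}$ and $\underline w_F=w^2/\overline w_F$. There are functions $A_\nu,\Psi_\nu,\Phi_F$ on $[0,1]^d$ such that:*

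*(a) For $\nu\in F$ there are cubes $Q_\nu\subset Q_F$ with sides $O(\underline w_F)$ and $O(\overline w_F)$. The functions $A_\nu,\Psi_\nu$ vanish outside $Q_\nu$, and $\Phi_F$ vanishes outside $Q_F$. At each level, both collections of cubes have bounded overlap.*

*(b) $A_\nu=O(1)$. The derivatives of order $j\ge0$ of $\Phi_F$ and $\Psi_\nu$ are $O(\overline w_F^{-j})$ and $O(\underline w_F^{-j})$ respectively.*

*(c) The symmetrization $T(x,y,y')$ in $(y,y')$ of $\sum_F\sum_{\nu\in F}A_\nu(x)\Phi_F(y)\Psi_\nu(y')$ satisfies*

$$T(x,x,y)=e(x,y),\qquad T(x,y,y)=2e(x,y)-c(x,y).$$

*Here $e$ is bounded, $e(x,x)=1$, and $e(x,y)=0$ unless $|x-y|=O(w^2)$.*

*Proof.* For a dyadic cube $Q$, let $\varphi_Q$ be a rescaled smooth bump that equals 1 on the concentric cube $3Q$ and vanishes outside $5Q$. Given $x$, write $\varphi_i$ for the bump of the cube of side $2^{-i}$ that contains $x$. On $[0,1]^d$ we have $\varphi_0=1$, $\varphi_i(x)=1$, and $\varphi_i\varphi_j=\varphi_j$ for $i<j$. Define

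$$\begin{aligned}T^0(x,y,y')={}&2\varphi_0(y)\varphi_{2H}(y')-2\sum_{i=0}^{H-1}(\varphi_i-\varphi_{i+1})(y)\,\varphi_{2H-i}(y')\\&-\tfrac12\varphi_H(y)\varphi_H(y')\{1+c(x,y)+c(x,y')-c(y,y')\}.\end{aligned}$$

The sum vanishes when $y=x$ or $y=y'$, and it telescopes when $y'=x$. Also $\varphi_H(y)=1$ wherever $c(x,y)\ne0$. Hence

$$T^0(x,x,y)=2\varphi_{2H}(y)-\varphi_H(y),\qquad T^0(x,y,x)=\varphi_H(y),$$

$$T^0(x,y,y)=2\varphi_{2H}(y)-c(x,y).$$

The symmetrization of $T^0$ therefore satisfies (c), with $e(x,y)=\varphi_{2H}(y)$.

It remains to write $T^0$ in the stated form.

- The first term is one family of level 0. Its indices are the cubes $Q$ of side $w^2$, with $A_\nu=2\cdot1_Q$, $\Psi_\nu=\varphi_Q$ and $\Phi_F=1$.
- The $i$th summand gives one family of level $i$ for each cube $Q'$ of side $2^{-i-1}$. Here $\Phi_F=\varphi_{Q''}-\varphi_{Q'}$, where $Q''$ is the parent of $Q'$. Its indices are the cubes $Q\subset Q'$ of side $2^{i-2H}$, with $A_\nu=-2\cdot1_Q$ and $\Psi_\nu=\varphi_Q$.
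- In the last term, restrict $x$ to a cube $Q$ of side $w$ and expand $c$. This gives $O(1)$ nonzero products. In each, $A_\nu$ is a multiple of $1_Q$ or $1_QS_k$, and $\Phi_F,\Psi_\nu$ have the form $\varphi_Q$ or $\varphi_QS_k$. Make each product a family of level $H$.

Take $Q_\nu=5Q$. In the three cases take $Q_F$ to be the fivefold enlargement of $[0,1]^d$, $Q''$ and $Q$ respectively. Then (a) and (b) hold. ∎

**Lemma 2.** *Let $p(y|x)$ be a conditional density bounded away from zero for $|y|\le2$. Let $\dot p_1,\dots,\dot p_k$ be bounded functions of $(y,x)$ that vanish for $|y|>2$ and integrate to zero in $y$. Call*

$$\sum_{i_1,\dots,i_k\ \mathrm{distinct}}h(X_{i_1},\dots,X_{i_k})\prod_{a=1}^k\dot p_a(Y_{i_a},X_{i_a})\prod_{i\notin\{i_1,\dots,i_k\}}p(Y_i|X_i)$$

*a $k$-point term with kernel $h$. For fixed $k$, its $L^1$ norm on $([0,1]^d\times\mathbb R)^n$ is $O(n^{k/2}\|h\|_2)$.*

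*Proof.* Divide by $L=\prod_ip(Y_i|X_i)$ and take expectations under $L$. Each ratio $\dot p_a/p$ is bounded and has conditional mean zero given $X$. Summands with different index sets are therefore uncorrelated. The second moment is $O(k!\,n^k\|h\|_2^2)$, and the Cauchy–Schwarz inequality gives the result. ∎

In our applications each $\dot p_a$ is a partial derivative of $p$ in its parameters. It is thus a combination of $\chi_0,\dots,\chi_3$ with bounded coefficients, and the hypotheses hold.

**Lemma 3.** *Under Assumptions 1 to 4, one fold yields estimates $\hat g,\hat\beta,\hat\pi,\hat\vartheta$ with uniform errors $\tilde O(\delta)$. Moreover $\hat\pi\ge1/B$, and $\hat g$ is in the range of $\Pi_0$.*

*Proof.* Estimate $\pi$ and $\pi\vartheta$ by $\hat E\,\Pi_0(\cdot,X)$ and $\hat E[\Pi_0(\cdot,X)Z]$. The biases are $O(\delta)$. Bernstein's inequality and a union bound over the coefficients bound the random errors by $\tilde O((nw_0^d)^{-1/2})=\tilde O(\delta)$. Truncate the first estimate below at $1/B$, and take the ratio to obtain $\hat\vartheta$.

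On a cube $Q$ of side $w_0$, let $R$ list the rescaled monomials and $Z$. By Assumptions 2 and 3, the eigenvalues of $w_0^{-d}E[1_QRR']$ are bounded above and away from zero. Minimize the empirical check loss of $Y-R'\theta$ on $Q$, over a grid of mesh $1/n$ in a sufficiently large fixed ball.

Put $D_\theta=R'\theta-g(X)-Z'\beta_0$, which is bounded on $Q$. The excess loss $\xi_\theta$ over the true quantile satisfies $|\xi_\theta|\le1_Q|D_\theta|$. By Assumption 4,

$$E[\xi_\theta|X,Z]=1_Q\int_0^{D_\theta}\!\!\int_0^uf_{X,Z}(v)\,dv\,du\asymp1_QD_\theta^2.$$

Bernstein's inequality then gives, with probability $1-o(1)$ and simultaneously for all cubes and grid points,

$$|\hat E\xi_\theta-E\xi_\theta|\le\tfrac12E\xi_\theta+O(m^{-1}\log n).$$

Compare the minimizer $\hat\theta$ with the grid point $\theta^*$ nearest to the Taylor coefficients of $g$ together with $\beta_0$. Since $D_{\theta^*}=O(\delta)$ on $Q$, we obtain $E[1_QD_{\hat\theta}^2]=\tilde O(w_0^d\delta^2)$. Hence $\hat\theta-\theta^*=\tilde O(\delta)$. The fitted polynomials define $\hat g$, and the slope from any one cube defines $\hat\beta$. ∎
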